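# A Short Proof of the Baseline Guarantee in Robust Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow, Petrik and Ghavamzadeh showed that a policy maximizing the worst-case improvement over a baseline is safe. They also bounded its loss, tightly, by the model error along the optimal and baseline policies. We give a short proof of this theorem with the same constants. The proof looks only at trajectories of the true system, and its one tool is the inequality $\prod_k(1-\delta_k)\ge 1-\sum_k\delta_k$. It uses no value functions, Bellman equations, matrix inverses or couplings, and it covers history-dependent policies without change. A three-state example attains the bound exactly.

## 1 Introduction

An organization that already runs a reasonable decision rule will replace it only if the new rule is certain to do no worse. When the new rule is computed from an inaccurate simulator, two questions arise: whether it is *safe*, and how far it falls short of the optimum.

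Chow, Petrik and Ghavamzadeh [2] answer both questions when 1) the system is a discounted Markov decision process (MDP), 2) a simulator with a known error bound is available, and 3) a baseline policy is given. Their study culminates in the policy that maximizes the worst-case improvement over the baseline [2, Section 3.4]. We take the guarantee for this policy as their main theorem; it is also the central performance bound of the later paper [8]. Xie et al. [10] extend the formulation to general model classes.

The analyses in [2] and [10] rest on the *simulation lemma*, which goes back to Kearns and Singh [4] and compares the returns of one policy in two models. The proofs of this lemma that we know first build an auxiliary object and then estimate it:

- **Value functions.** One subtracts two Bellman equations, solves for the difference by inversion or telescoping, and applies Hölder's inequality [2, 7, 11].
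- **State distributions.** One derives and unrolls a recursion for the overlap of the state distributions of the two models [6].
- **A joint process.** One constructs a maximal coupling of the two models, checks its marginals, and bounds the probability of a first disagreement [3; 12, Appendix D.3].

Our proof needs no such object. We reweight the true trajectory by its likelihood ratio, which is a product, and bound the shortfall of this product by a sum. The estimate then takes one displayed line. Safety and both terms of the loss bound follow together from a second line.

The closest earlier argument is the coupling in [12], whose sum over disagreement times corresponds to our product inequality. Discarding terms because rewards are nonnegative appears in [6], and is familiar from truncated importance sampling [1, 9]. The comparison with the optimal and baseline policies, and the shape of the tightness example, come from [2]. The statement of our lemma is not new; see [5] for a finite-horizon version with history-dependent policies. What we contribute is the shorter route, which uses none of these results.

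Section 2 states the lemma and Section 3 the guarantees. Section 4 shows that two secondary bounds in [2] are false as stated. All proofs of the guarantees are in Appendix A.

## 2 Preliminaries

Fix finite or countable state and action spaces $\mathcal X$ and $\mathcal A$, a reward $r(x,a)\in[-R_{\max},R_{\max}]$, an initial distribution $p_0$, and a discount factor $\gamma\in(0,1)$. Policies may be randomized and history-dependent. The return $\rho(\pi,P)$ is the expectation of $\sum_{t\ge0}\gamma^t r(X_t,A_t)$ under the policy $\pi$ and the transition probabilities $P$.

We write $P^\star$ for the true transition probabilities, $\widehat P$ for those of the simulator, and $e$ for the error function.

**Assumption 1.** $P^\star$ belongs to the uncertainty set
$$
\mathcal U=\bigl\{P:\ \|P(\cdot|x,a)-\widehat P(\cdot|x,a)\|_1\le e(x,a)\ \text{ for all }x,a\bigr\}.
$$

Let $\mathbb E_\pi$ denote expectation when $\pi$ runs in the *true* system, and put
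$$
c=\frac{2\gamma R_{\max}}{1-\gamma},\qquad
\varepsilon(\pi)=c\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\bigl[e(X_t,A_t)\bigr].
$$
For a stationary policy, this is the quantity used in [2]. Indeed, let $e_\pi(x)=\sum_a\pi(a|x)e(x,a)$, and let $u_\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(X_t=x)$ be the normalized occupancy frequency in the true system. Then, by definition,
$$
\varepsilon(\pi)=\frac{2\gamma R_{\max}}{(1-\gamma)^2}\,\|e_\pi\|_{1,u_\pi}. \tag{1}
$$

**Lemma 1.** *Under Assumption 1, every policy $\pi$ and every $P\in\mathcal U$ satisfy*
$$
|\rho(\pi,P^\star)-\rho(\pi,P)|\le\varepsilon(\pi).
$$
***(Appendix A.1)***

Let $\Pi$ be any class of policies containing the baseline $\pi_B$ and a policy $\pi^\star$ that is optimal for $P^\star$. The *performance loss* of $\pi$ is $\Phi(\pi)=\rho(\pi^\star,P^\star)-\rho(\pi,P^\star)$. We call $\pi$ *safe* if $\Phi(\pi)\le\Phi(\pi_B)$.

All our examples use the same three states.

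**Example 1.** The process starts in a state $s$. Each action there leads to one of two absorbing states, $+$ and $-$, which pay $R_{\max}$ and $-R_{\max}$ per step. Unless stated otherwise, the reward at $s$ is zero and $e=0$ at the absorbing states. An action that reaches $+$ with probability $p$ then has return $c\,(p-\tfrac12)$. Changing $p$ by $d$ moves the transition probabilities by $2|d|$ in $L_1$-norm.

## 3 Guarantees for Safe Policies

We treat two methods from [2], beginning with the simpler one.

### 3.1 Guarantee for the Robust MDP

This method requires the true return of the baseline. It takes a policy $\pi_0\in\Pi$ that maximizes $\inf_{P\in\mathcal U}\rho(\pi,P)$. It returns $\pi_R=\pi_0$ if this worst-case return exceeds $\rho(\pi_B,P^\star)$, and $\pi_R=\pi_B$ otherwise.

**Theorem 2** ([2, Section 3.2]). *Under Assumption 1, $\pi_R$ is safe and $\Phi(\pi_R)\le\min\{\varepsilon(\pi^\star),\Phi(\pi_B)\}$.* ***(Appendix A.2)***

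### 3.2 Guarantee for Worst-Case Improvement over the Baseline

The second method requires only the baseline policy. It evaluates the candidate and the baseline in the same model:
$$
\pi_I\in\arg\max_{\pi\in\Pi}\,g(\pi),\qquad
g(\pi)=\inf_{P\in\mathcal U}\bigl(\rho(\pi,P)-\rho(\pi_B,P)\bigr). \tag{2}
$$

**Theorem 3** (main theorem, [2, Section 3.4]). *Under Assumption 1, every solution $\pi_I$ of (2) is safe and satisfies*
$$
\Phi(\pi_I)\le\min\bigl\{\varepsilon(\pi^\star)+\varepsilon(\pi_B),\ \Phi(\pi_B)\bigr\}.
$$
*The bound is tight for every $\gamma$ and $R_{\max}$.* ***(Appendix A.3)***

When $\pi^\star$ and $\pi_B$ are stationary, (1) turns the first term into
$$
\frac{2\gamma R_{\max}}{(1-\gamma)^2}\Bigl(\|e_{\pi^\star}\|_{1,u_{\pi^\star}}+\|e_{\pi_B}\|_{1,u_{\pi_B}}\Bigr),
$$
which is exactly the expression in [2].

## 4 Numerical Examples

In [2], the loss bound of Theorem 2 is also claimed for two further methods. We omit those claims because they fail in Example 1. Theorems 2 and 3 do not depend on this section. Take $R_{\max}=1$ and $\gamma=0.9$, so that $c=18$, and let the baseline play an action $b$.

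**The reward-adjusted MDP** [2, Section 3.1] solves the simulator with the reward $r-9e$. Let $e=2$ at the state $-$, and let the actions at $s$ be as follows.

| Action | Reward | True $p$ | Simulated $p$ | $e$ |
|---|---|---|---|---|
| $b$ | $-1$ | $1$ | $1$ | $0$ |
| $o$ | $0$ | $1$ | $0.99$ | $0.02$ |

The adjusted return of $b$ is $8$, and that of $o$ is $8.82-9(0.02+0.01\cdot2\cdot9)=7.02$. The method therefore plays $b$ and loses $1$, although $\varepsilon(\pi^\star)=0.36$. The proof in [2] bounds the adjusted values by $R_{\max}/(1-\gamma)$, which the penalty invalidates. A valid bound for this method measures the error along trajectories of the simulator [11].

**The augmented robust MDP** [2, Section 3.3] returns the policy of a saddle point, over $\pi$ and $\lambda\ge0$, of
$$
\rho(\pi,\widehat P)+\lambda\Bigl(\inf_{P\in\mathcal U}\rho(\pi,P)-\rho(\pi_B,P^\star)\Bigr).
$$
Give $s$ three actions with reward zero. The actions $b$ and $o$ are known exactly, with $p=0$ and $p=3/4$. The action $a$ has true $p=1/2$, simulated $p=1$, and $e=1$.

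At $\lambda=0$ the maximum over policies is $9$, and it is attained only by playing $a$. For $\lambda>0$, playing $a$ gives at least $9+9\lambda$. Hence saddle points exist, and each has $\lambda=0$ and plays $a$. The loss is $4.5$, although $\varepsilon(\pi^\star)=0$.

## 5 Conclusion

The main theorem of [2] follows from a product inequality along the true trajectory and one comparison of policies. The proof also explains the form of the bound. At time $t$, a plausible model can remove at most $e(X_t,A_t)$ of the true transition probability, and each unit removed costs at most $c\gamma^t$. Since the bound is attained, a smaller coefficient requires further information, such as the true baseline return used in Theorem 2. The cost of solving (2) is a separate question, studied in [8].

## A Proofs

### A.1 Proof of Lemma 1

Adding a constant to the rewards does not change the difference of two returns, so we use the rewards $r_t=r(X_t,A_t)+R_{\max}\in[0,2R_{\max}]$. Along the true trajectory, put
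$$
L_k=\frac{P(X_{k+1}|X_k,A_k)}{P^\star(X_{k+1}|X_k,A_k)},\qquad \delta_k=(1-L_k)_+\in[0,1].
$$
Then
$$
\rho(\pi,P^\star)-\rho(\pi,P)
\overset{\text{(a)}}{\le}\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\Bigl[r_t\Bigl(1-\prod_{k<t}L_k\Bigr)\Bigr]
\overset{\text{(b)}}{\le}2R_{\max}\sum_{0\le k<t}\gamma^t\,\mathbb E_\pi[\delta_k]
=c\sum_{k\ge0}\gamma^k\,\mathbb E_\pi[\delta_k]
\overset{\text{(c)}}{\le}\varepsilon(\pi).
$$

**(a)** If a history $(X_0,A_0,\dots,X_t,A_t)$ has positive probability under $P^\star$, multiplying that probability by $\prod_{k<t}L_k$ gives its probability under $P$. The remaining histories can only add to the return under $P$, because $r_t\ge0$.

**(b)** We have $\prod_{k<t}L_k\ge\prod_{k<t}(1-\delta_k)\ge1-\sum_{k<t}\delta_k$ and $0\le r_t\le2R_{\max}$.

**(c)** Given $(X_k,A_k)=(x,a)$, the mean of $\delta_k$ is
$$
\sum_y\bigl(P^\star(y|x,a)-P(y|x,a)\bigr)_+=\tfrac12\|P^\star(\cdot|x,a)-P(\cdot|x,a)\|_1\le e(x,a),
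$$
since both are probability distributions within distance $e(x,a)$ of $\widehat P(\cdot|x,a)$.

Replacing $r$ by $-r$ bounds the opposite difference. ∎

### A.2 Proof of Theorem 2

Let $w=\inf_{P\in\mathcal U}\rho(\pi_0,P)$. Since $P^\star\in\mathcal U$, either outcome of the test gives $\rho(\pi_R,P^\star)\ge\max\{w,\rho(\pi_B,P^\star)\}$. The choice of $\pi_0$ and Lemma 1 give $w\ge\inf_{P\in\mathcal U}\rho(\pi^\star,P)\ge\rho(\pi^\star,P^\star)-\varepsilon(\pi^\star)$. Subtracting from $\rho(\pi^\star,P^\star)$ proves both claims. ∎

### A.3 Proof of Theorem 3

We have
$$
\Phi(\pi_B)-\Phi(\pi_I)
\overset{\text{(a)}}{\ge}g(\pi_I)
\overset{\text{(b)}}{\ge}\max\{g(\pi_B),\,g(\pi^\star)\}
\overset{\text{(c)}}{\ge}\max\bigl\{0,\ \Phi(\pi_B)-\varepsilon(\pi^\star)-\varepsilon(\pi_B)\bigr\}.
$$
Here **(a)** holds because $P^\star\in\mathcal U$, and **(b)** because $\pi_I$ maximizes $g$. Step **(c)** uses $g(\pi_B)=0$ and Lemma 1 for $\pi^\star$ and $\pi_B$. Rearranging gives safety and the loss bound at once.

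For tightness, fix any $\alpha,\beta\in[0,\tfrac12]$ and take Example 1 with two actions, of which the baseline plays $b$.

| Action | True $p$ | Simulated $p$ | $e$ |
|---|---|---|---|
| $o$ | $\frac12+\alpha$ | $\frac12+\frac\alpha2$ | $\alpha$ |
| $b$ | $\frac12-\beta$ | $\frac12-\frac\beta2$ | $\beta$ |

The set $\mathcal U$ contains $P^\star$. It also contains the model in which both actions have $p=\frac12$, where every policy has return $0$. Thus $g\le0$, and $\pi_I=\pi_B$ solves (2). Since $\pi^\star$ plays $o$,
$$
\Phi(\pi_I)=\Phi(\pi_B)=c\alpha+c\beta=\varepsilon(\pi^\star)+\varepsilon(\pi_B).\qquad∎
$$

**Remark.** Breaking ties differently would not improve the bound. Charge $\eta$ for playing $o$ at $s$, where $0<\eta<\min\{R_{\max},c(\alpha+\beta)\}$. In the model with $p=\frac12$, any policy that plays $o$ with positive probability is now worse than the baseline. Every solution of (2) therefore plays $b$ and loses $\varepsilon(\pi^\star)+\varepsilon(\pi_B)-\eta$.
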